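\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\fl}{fl}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf An Approximation Scheme for the Nearest Toeplitz-like Matrix
of a Fixed Displacement Rank in the Frobenius Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The customary way to approximate a matrix by one of displacement rank $r$ is to
truncate the SVD of its displacement. For $n\times n$ Toeplitz-like structure
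this can exceed the least possible error by a factor of order $n$. We give a
randomized algorithm that is likely to come within a factor $1+\epsilon$ of the
least error in the Frobenius norm, for every input and with no increase of the
displacement rank. It applies to the operators $X\mapsto AX-XB$ where $A$ and
$B$ are normal and have disjoint spectra on a common line or circle. For fixed
$r$ and $\epsilon$ and for Toeplitz-like, Hankel-like and
Toeplitz+Hankel-like structure it uses $n^{2+o(1)}$ operations, almost linear
in the input size. We count exact operations on real numbers, including the
extraction of polynomial roots. The approximation is over the complex field,
or over the real field if the input is real and $A$ and $B$ are real symmetric.
\end{abstract}

\paragraph{\bf 2020 Math. Subject Classification:} 15B05, 65F55, 68W20, 68W25

\paragraph{\bf Key Words:} Displacement rank, Toeplitz-like matrices,
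Matrix nearness, Weighted low-rank approximation, Randomized algorithms

\section{Introduction}\label{sintro}

Matrices of small displacement rank are defined by few parameters and can be
multiplied and inverted fast \cite{KKM79}, \cite{GKO95}, \cite{P01}. One
therefore wants to replace a given matrix by such a matrix whenever there is
one close to it. Pan and Qian \cite[Section 5.1]{PQ12} proposed this task as an
application of randomized low-rank approximation: approximate the displacement
by a matrix of rank $r$, and then invert the displacement operator. They did
not compare the result with the nearest matrix of displacement rank $r$, and it
can be much worse. We show that for a fixed $r$ an almost nearest matrix can
be computed in almost linear time.

\subsection{Approximation by matrices of small displacement rank}\label{sprob}

Let $A$ and $B$ be normal matrices with eigenvalues $x_1,\dots,x_m$ and
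$y_1,\dots,y_n$, where $x_i\ne y_j$ for all $i$ and $j$. The {\em displacement}
of an $m\times n$ matrix $X$ is $\nabla(X)=AX-XB$, and $\rank\nabla(X)$ is its
{\em displacement rank}. If $\nabla(X)=UV^*$ where $U$ and $V$ have $r$
columns, then $(U,V)$ is a {\em generator of length $r$} for $X$. Write
$$
\opt_r(W)=\min\{\|W-X\|_F:\ \rank\nabla(X)\le r\},\qquad
\kappa=\frac{\max_{i,j}|x_i-y_j|}{\min_{i,j}|x_i-y_j|}.
$$
Thus $\kappa$ is the condition number of the operator $\nabla$.

Let $Z$ be the $n\times n$ down-shift matrix and
$Z_f=Z+f{\bf e}_1{\bf e}_n^T$. Three standard choices are the following.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
structure & $A$ & $B$ & $\kappa$\\ \hline
Toeplitz-like & $Z_1$ & $Z_{-1}$ & $\le n$\\
Hankel-like & $Z_1$ & $Z_{-1}^T$ & $\le n$\\
Toeplitz+Hankel-like & $Z+Z^T$ &
$Z+Z^T+{\bf e}_1{\bf e}_1^T+{\bf e}_n{\bf e}_n^T$ & $O(n^3)$\\ \hline
\end{tabular}
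\end{center}
Toeplitz matrices, Hankel matrices and their sums have displacement ranks at
most $2$, $2$ and $4$, respectively. All these matrices $A$ and $B$ are
diagonalized by fast Fourier, sine or cosine transforms \cite{GKO95}.

Truncation of the SVD of $\nabla(W)$ gives an error of at most
$\kappa\opt_r(W)$. In the Toeplitz-like case the error can indeed reach
$\frac{n}{2\pi}\opt_r(W)$, for every $r\le n-2$ (see Appendix \ref{strunc}).

\subsection{An approximation scheme}\label{smain}

Logarithms are binary, and the constants in $O(\cdot)$ are absolute. We count
exact operations on real numbers, as specified in Section \ref{smodel}.

\begin{theorem}\label{thmain}
Let $A\in\mathbb C^{m\times m}$ and $B\in\mathbb C^{n\times n}$ be normal
matrices whose spectra are disjoint and lie on a common line or circle. Let
$1\le r<\min\{m,n\}$, $0<\epsilon\le1$, $N=m+n$, and
$\lambda=\log(r\epsilon^{-1}\log(N\kappa))$. Suppose we are given the
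eigenvalues and a matrix $W\in\mathbb C^{m\times n}$, expressed in orthonormal
eigenbases of $A$ and $B$. Then a randomized algorithm uses
$$
N^2\exp\big(O(r^2\epsilon^{-4}\lambda^3)\big)
$$
operations and outputs a generator of length $r$ for a matrix $X$ such that
$$
\|W-X\|_F\le(1+\epsilon)\opt_r(W)
$$
with probability at least $1-1/N$. If $A$ and $B$ are real symmetric and $W$
and the eigenbases are real, then the same holds with $X$ and the minimum
restricted to real matrices.
\end{theorem}

For the structures in the table the change of bases costs $O(n^2\log n)$
operations, and we obtain the following result.

\begin{corollary}\label{comain}
Suppose $r/\epsilon^2\le(\log n)^{0.49}$, as is the case for fixed $r$ and
$\epsilon$ and large $n$. Then $n^{2+o(1)}$ operations suffice to approximate
any $n\times n$ matrix $W$ within $(1+\epsilon)\opt_r(W)$, with probability at
least $1-1/n$, by a complex Toeplitz-like or Hankel-like matrix of
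displacement rank at most $r$. The same holds for Toeplitz+Hankel-like
matrices, over both the complex and the real field.
\end{corollary}

The guarantee is relative to $\opt_r(W)$, and the cost does not depend on the
ratio $\|W\|_F/\opt_r(W)$. This matters because the inputs of interest are
very close to structured matrices. The constants in our estimates are large.
The result concerns complexity, and we claim neither practical efficiency nor
numerical stability.

The problem amounts to low-rank approximation with the weights $1/|x_i-y_j|$.
We solve it by dynamic programming over a random binary tree of intervals. A
partial solution on an interval interacts with the rest of the solution
through many numbers of widely varying size. The main task is to summarize this
interaction in $O(r^2\epsilon^{-4}\lambda^3)$ bits, which is $o(\log n)$ in
Corollary \ref{comain}. We do this in three steps.
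\begin{enumerate}
\item We replace the weights by random ones that have off-diagonal blocks of
small rank and are comparable to products along the paths of the tree. The
expected distortion is $1+O(\epsilon)$.
\item We compress the residual of a current approximation, with an error that
does not grow with the depth of the tree.
\item We use the freedom $(U,V)\mapsto(UG,VG^{-*})$ anew at every vertex, to
bring the generator into a bounded set. There a low precision is sufficient.
\end{enumerate}

\subsection{Related work}\label{srel}

Displacement rank goes back to \cite{KKM79}. On decreasing it and on its
approximate version see \cite{P93}, \cite{BM01} and \cite{P01}. The error
bounds there involve the norm of $\nabla^{-1}$, and a main application is
Newton's iteration for structured matrices. Matrices of low displacement rank
also serve to compress neural networks \cite{TGD18}. We know of no published
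polynomial time algorithm with an approximation factor $o(n)$ for the
Toeplitz-like problem.

Weighted low-rank approximation with general positive weights is NP-hard
already for rank one \cite{GG11}. The scheme of \cite{RSW16} has the rank of the
weight matrix in the exponent of $n$, and for Toeplitz-like structure this rank
has order $n$. The algorithm of \cite{BRW21} has an additive error and increases
the rank, and that of \cite{WY24} does not output a matrix of rank $r$.
Relative error bounds are known for some other structures, notably for
hierarchically off-diagonal low-rank matrices \cite{CDH25} and, with a
logarithmic factor, for hierarchically semiseparable matrices \cite{ACD26}.

We borrow several ideas. Dynamic programming over a randomly shifted dissection
comes from Arora \cite{A98}, and the replacement of a metric by a random tree
from Bartal \cite{B96}. The shrinkage of singular values in Section \ref{scomp}
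is that of Liberty's Frequent Directions \cite{L13}. The proof of Lemma
\ref{lechart} follows the Procrustes estimates of \cite{TBS16} and
\cite{GJZ17}.

\subsection{Organization of the paper and selective reading}\label{sorg}

Section \ref{sdef} contains definitions and basic results. We construct the
random weights in Section \ref{stree} and compress the residual in Section
\ref{scomp}. Section \ref{sdp} presents the dynamic program. It uses only the
notation and the statements of the preceding sections. We prove Theorem
\ref{thmain} in Section \ref{sproof} and list open questions in Section
\ref{sconcl}. Appendix \ref{strunc} gives the example on SVD truncation.

\section{Some definitions and basic results}\label{sdef}

\subsection{Notation and the model of computation}\label{smodel}

All matrices are over a fixed field, $\mathbb R$ or $\mathbb C$. We write
$\|X\|$ for the spectral norm, $\langle X,Y\rangle=\tr(X^*Y)$,
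$G^{-*}=(G^{-1})^*$, and $X\circ Y$ for the entrywise product.

An {\em operation} is an exact arithmetic operation or comparison on real
numbers, or the sampling of a uniform random number. We also allow the
computation of the real roots of a polynomial of degree $t$ at the cost of
$t^{O(1)}$ operations. Such a convention is needed already for an exact SVD. We
only use SVDs of matrices that have one small dimension or are given by thin
factors.

\begin{fact}\label{faalg} {\rm \cite[Chapter 13]{BPR06}.}
Given $t$ polynomial equations and inequalities of degree at most $2$ in $v$
real unknowns, one can decide whether they have a common solution, and find one
if they do, by using $(2t)^{O(v)}$ operations.
\end{fact}

\begin{fact}\label{faqr} {\rm \cite[Section 7]{GE96}.}
For an $m\times n$ matrix $M$, $r$ steps of QR factorization with column
pivoting use $O(mnr)$ operations and produce a matrix $Y$ of rank at most $r$
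such that $\|M-Y\|\le2^r\sqrt n\,\sigma_{r+1}(M)$.
\end{fact}

\subsection{Reduction to weighted approximation on the real line}\label{sred}

In the eigenbases, $\nabla(X)_{ij}=(x_i-y_j)X_{ij}$. Write $M=\nabla(W)$,
$Y=\nabla(X)$ and $c_{ij}=1/|x_i-y_j|$. Then $\|W-X\|_F$ equals
\begin{equation}\label{eqerr}
\err(Y)=\|c\circ(M-Y)\|_F .
\end{equation}
We must minimize this function over the matrices $Y$ of rank at most $r$. The
minimum, denoted $\opt$, is attained because all weights are positive. We call
the $x_i$ and $y_j$ {\em nodes}. If they lie on a line, then a rigid motion
makes them real.

Suppose they lie on a circle. Let $\delta=\min|x_i-y_j|$, and let $z$ be the
midpoint of the shorter arc between a pair that attains this minimum. The open
arc contains no node, so every node has distance between $\delta/2$ and
$2\kappa\delta$ from $z$. The points $x_i'=1/(x_i-z)$ and $y_j'=1/(y_j-z)$ are
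collinear, and
$$
\frac1{|x_i-y_j|}=\frac{|x_i'|\,|y_j'|}{|x_i'-y_j'|},\qquad
\frac{1}{4\kappa^2\delta}\le|x_i'-y_j'|\le\frac4\delta .
$$
Absorb the factors $|x_i'|$ and $|y_j'|$ into the rows and columns of $M$ and
$Y$. This preserves ranks and replaces $\kappa$ by at most $16\kappa^2$.
Hereafter we study (\ref{eqerr}) for real nodes.

\subsection{Bounded coordinates near a low-rank matrix}\label{schart}

Call the pairs $(P,Q)$ and $(PG,QG^{-*})$ {\em equivalent} if $G$ is a
nonsingular $r\times r$ matrix. Equivalent pairs have the same product $PQ^*$.

Fix $\rho>0$ and matrices $P_0$ and $Q_0$ with $r$ columns such that
$P_0^*P_0=Q_0^*Q_0=\Sigma$. The SVD provides such factors for any matrix of
rank at most $r$. Write $\Gamma=(\Sigma+\rho I)^{1/2}$ and define the
{\em coordinates} of a pair $(P,Q)$ by
\begin{equation}\label{eqchart}
S=\big(\rho^{-1}(P-P_0)\Gamma~\big|~P_0\Gamma^{-1}\big),\qquad
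T=\big(Q\Gamma^{-1}~\big|~\rho^{-1}(Q-Q_0)\Gamma\big).
\end{equation}
Each row of $S$ or $T$ is an affine function of the same row of $P$ or $Q$,
respectively, and
\begin{equation}\label{eqst}
PQ^*-P_0Q_0^*=\rho\,ST^*.
\end{equation}

\begin{lemma}\label{lechart}
If $\|PQ^*-P_0Q_0^*\|_F\le\rho$, then $(P,Q)$ is equivalent to a pair whose
coordinates satisfy $\|S\|_F^2\le50r$ and $\|T\|_F^2\le50r$.
\end{lemma}

\begin{proof}
Since $S$ and $T$ have $2r$ columns, it suffices by continuity to find a pair
with $\|S\|<5$ and $\|T\|<5$ in the closure of the equivalence class. On this
closure the product $PQ^*$ is constant, and $\|P\|_F^2+\|Q\|_F^2$ attains its
minimum. Take a minimizer and vary it by $G=\exp(tH)$ for Hermitian $H$. This
gives $P^*P=Q^*Q=:\Sigma'$. Write $\Theta=\binom{P}{Q}$ and
$\Theta_0=\binom{P_0}{Q_0}$. After a transformation with a unitary $G$, the
matrix $\Theta_0^*\Theta$ is Hermitian positive semidefinite.

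We have
\begin{align*}
&\|PP^*-P_0P_0^*\|_F^2+\|QQ^*-Q_0Q_0^*\|_F^2\\
&\quad=2\|\Sigma\|_F^2+2\|\Sigma'\|_F^2-2\|P_0^*P\|_F^2-2\|Q_0^*Q\|_F^2\\
&\quad\le2\|\Sigma\|_F^2+2\|\Sigma'\|_F^2
-4\,{\rm Re}\langle Q_0^*Q,P_0^*P\rangle
=2\|PQ^*-P_0Q_0^*\|_F^2 .
\end{align*}
Hence $\|\Theta\Theta^*-\Theta_0\Theta_0^*\|_F^2\le4\rho^2$. Write
$\Delta=\Theta-\Theta_0$ and $\Theta_1=(\Theta+\Theta_0)/2$. Then
$\Theta\Theta^*-\Theta_0\Theta_0^*=\Theta_1\Delta^*+\Delta\Theta_1^*$, and
$\Theta_1^*\Delta$ is Hermitian. Therefore
$$
2\|\Delta\Theta_1^*\|_F^2+2\|\Theta_1^*\Delta\|_F^2\le4\rho^2 .
$$
The matrix
$4\Theta_1^*\Theta_1=\Theta^*\Theta+\Theta_0^*\Theta_0+2\Theta_0^*\Theta$
dominates both $2\Sigma$ and $\Delta^*\Delta$ in the semidefinite order. It
follows that $\tr(\Delta^*\Delta\Sigma)\le4\rho^2$ and
$\|\Delta^*\Delta\|_F^2\le8\rho^2$, and so
$\|\Delta\Gamma\|^2\le(4+\sqrt8)\rho^2<7\rho^2$.

The matrices $P_0\Gamma^{-1}$, $Q_0\Gamma^{-1}$ and $\rho\Gamma^{-2}$ have norms
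at most $1$. Consequently $\|Q\Gamma^{-1}\|\le1+\sqrt7$, $\|S\|^2\le8$, and
$\|T\|^2\le(1+\sqrt7)^2+7<25$.
\end{proof}

\section{A random tree and random weights}\label{stree}

Fix an accuracy parameter $\gamma$, which is a negative power of $2$ and is
less than a sufficiently small absolute constant. An {\em index} is a row or a
column of $M$.

\subsection{The tree}\label{stree1}

Translate and scale the nodes so that the least of them is $0$ and
$\min|x_i-y_j|=N/\gamma$. This multiplies $\err$ by a constant and puts all nodes
into $[0,2\kappa N/\gamma]$. Sort the nodes, breaking ties arbitrarily, and add
$t-1$ to the $t$th of them. The new nodes $\tilde x_i$ and $\tilde y_j$ are at
least $1$ apart, and $1\le c_{ij}|\tilde x_i-\tilde y_j|\le1+\gamma$.

Let $L$ be the least integer with $2^{L-1}\ge6\kappa N/\gamma$. Choose
$\alpha\in[1,2]$ and $\beta\in[0,2^{L-1})$ uniformly and independently. Give
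row $i$ the {\em position} $\lfloor\alpha\tilde x_i+\beta\rfloor$ and column $j$
the position $\lfloor\alpha\tilde y_j+\beta\rfloor$. These are $N$ distinct
integers in $[0,2^L)$. The distance $d$ between the positions of row $i$ and
column $j$ satisfies
\begin{equation}\label{eqd}
d\ge1/\gamma,\qquad \alpha/d=(1+O(\gamma))c_{ij}.
\end{equation}

The dyadic intervals of integers in $[0,2^L)$ are the vertices of a binary tree
of depth $L$. We identify an index with the leaf at its position. A vertex is
{\em occupied} if it contains an index. For a row $i$ and a column $j$, let
$\ell$ be the length of each child of the smallest vertex that contains both.
Thus $2\ell>d$.

Let $\Lambda=2^\nu$ be the least power of $2$ that is at least $2L^2$. Every
vertex has a binary address, which records the left and right steps from the
root. Give the edge from a vertex to its parent the factor $1$ if the address of
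the vertex ends with $\nu$ equal bits, and the factor $1/2$ otherwise. Let
$p(J,K)$ be the product of the factors on the path between $J$ and $K$, with
$p(J,J)=1$. The edges with the factor $1$ keep $p(i,j)$ large when two close
positions are separated near the root.

\begin{lemma}\label{letree}
For every row $i$ and column $j$ the following holds.

(a) $p(i,j)\ge(4\Lambda d)^{-2}$.

(b) $\sum_Kp(i,K)p(K,j)\le6\Lambda(2L+1)\,p(i,j)$, where $K$ ranges over the
vertices of any one depth.

(c) $\mathbb E\,p(i,j)=O(\Lambda^2c_{ij}^2)$, and
$\mathbb E[p(i,j){\bf 1}_{\ell\ge h/c_{ij}}]=O(\Lambda^2c_{ij}^2/h)$ for all
$h\ge1$.
\end{lemma}

\begin{proof}
For a bit string $w$, let $\log g(w)$ be the number of windows of $\nu$
consecutive equal bits in $w$. If $J$ is a descendant of $K$ with a relative
address $w$ of length $t$, then
\begin{equation}\label{eqgain}
2^{-t}g(w)\le p(K,J)\le\Lambda2^{-t}g(w),
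\end{equation}
because fewer than $\nu$ windows end in $w$ but begin before it.

We claim that $\mathbb E\,g(w)\le6$ for a uniformly random string of length
$t\le L$. A nonempty string is determined by its first bit and the lengths of
its maximal runs. A run of length $q\ge\nu$ contributes the factor
$2^{q-\nu+1}$ to $g$. Hence $\mathbb E\,g(w)\le2u_t$, where
$$
u_0=1,\qquad u_t=\sum_{q=1}^t\max\{2^{-q},2/\Lambda\}\,u_{t-q}.
$$
The coefficients sum to at most $1+2L/\Lambda\le1+1/L$. So
$u_t\le(1+1/L)^L<3$, which proves the claim.

(a) Write $\ell=2^h$. Let $a<d$ be the distance from the left one of the two
positions to the last integer of the child that contains it. Let $q$ be the
least nonnegative integer with $2^q>a$, so that $2^q\le2d$. The address of this
position within the child begins with $h-q$ ones. By (\ref{eqgain}), the
product of the factors from the position up to the common ancestor is at least
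$\frac12\,2^{-h}2^{h-q-\nu}\ge1/(4\Lambda d)$. The other position is treated
symmetrically.

(b) Let $K'$ be the smallest vertex that contains $K$ and at least one of $i$
and $j$. The path from $K$ to the path joining $i$ and $j$ goes through $K'$.
Hence $p(i,K)p(K,j)\le p(i,j)p(K',K)$. There are at most $2L+1$ choices of $K'$.
For each of them the sum of $p(K',K)$ over its descendants $K$ of a given depth
is at most $6\Lambda$, by (\ref{eqgain}) and the claim.

(c) Write $e=|\tilde x_i-\tilde y_j|$ and choose $q$ with $e/8<2^q\le e/4$.
Then $\ell\ge2^q$, and so (\ref{eqgain}) gives
$p(i,j)\le\Lambda^24^{-q}g(w)g(w')$, where $w$ and $w'$ consist of the last $q$
bits of the two positions.

The residue of $\alpha\tilde x_i+\beta$ modulo $2^q$ is uniform and independent
of $\alpha$. The variable $\alpha e$ is uniform on an interval of length
$e\ge2^q$, so the density of its residue is at most twice the uniform density.
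Thus every value of $(w,w')$ has probability at most $2\cdot4^{-q}$, and
$\mathbb E\,g(w)g(w')\le72$. This proves the first bound.

Now condition on $\alpha$ and on $\beta$ modulo $2^q$, which determine $w$ and
$w'$. Let $q\le t\le L-1$. If $\ell\ge2^t$, then a multiple of $2^t$ lies between
the two positions. There are $O(1)$ multiples of $2^q$ between them, and each is
a multiple of $2^t$ with conditional probability $2^{q-t}$. Since always
$\ell\le2^{L-1}$, the conditional probability that $\ell\ge h/c_{ij}$ is
$O(1/h)$. The second bound follows.
\end{proof}

\subsection{The weights}\label{sweights}

Write $\eta=\gamma^2\Lambda^{-4}$. For a nonnegative integer $a$, let $\fl(a)$
be obtained by keeping its $1+\log(1/\gamma)$ leading binary digits and setting
the others to $0$. Thus $(1-\gamma)a\le\fl(a)\le a$.

For a row $i$ and a column $j$, consider again the two children of length
$\ell$ that separate them. Let $a$ be the distance from the left position to the
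last integer of the left child. Let $b$ be the distance from the right position
to the first integer of the right child. Then $a+b=d-1$. Write
$$
\bar a=\max\{\fl(a),\eta^2\ell\},\qquad
\bar b=\max\{\fl(b),\eta^2\ell\},\qquad
\chi={\bf 1}_{\bar a+\bar b\le\eta\ell},
$$
and define
\begin{equation}\label{eqchat}
\hat c_{ij}=\alpha\Big(\frac1{\bar a+\bar b}
+(\eta+4\Lambda\chi)\sqrt{p(i,j)}\Big).
\end{equation}

\begin{theorem}\label{thweights}
There are an absolute constant $C_0$ and an integer
$\omega=O(\gamma^{-1}\log(1/\eta))$ with the following properties.

(i) $\hat c_{ij}^2\ge(1-C_0\gamma)c_{ij}^2$ and
$\mathbb E\,\hat c_{ij}^2\le(1+C_0\gamma)c_{ij}^2$.

(ii) $\eta\sqrt{p(i,j)}\le\hat c_{ij}\le26\Lambda\sqrt{p(i,j)}$.

(iii) For every vertex $J$ with parent $K$ there are explicit functions
$0\le\phi_t\le1$ and $0\le\theta_t\le26\Lambda$ such that
\begin{equation}\label{eqsep}
\hat c_{ij}=\sqrt{p(i,K)p(K,j)}\,\sum_{t=1}^\omega\phi_t(i)\theta_t(j)
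\end{equation}
for all rows $i\in J$ and columns $j\notin J$. The same holds with rows and
columns interchanged, for some functions $\phi_t'$ and $\theta_t'$.
\end{theorem}

\begin{proof}
We have $\bar a+\bar b\ge(1-\gamma)(d-1)\ge d/2$. Together with Lemma
\ref{letree}(a), this gives (ii).

If $\chi=1$, then $\hat c_{ij}\ge\alpha/d$ by Lemma \ref{letree}(a). If
$\chi=0$, then $\bar a+\bar b\le d+2\eta^2\ell\le d+2\eta(\bar a+\bar b)$, and so
$\hat c_{ij}\ge(1-2\eta)\alpha/d$. By (\ref{eqd}) this proves the lower bound in
(i).

For the upper bound, note that $\alpha/(\bar a+\bar b)\le(1+O(\gamma))c_{ij}$.
Moreover $\chi=1$ implies $\ell\ge d/(2\eta)\ge1/(4\eta c_{ij})$. Minkowski's
inequality and Lemma \ref{letree}(c) now give
$$
(\mathbb E\,\hat c_{ij}^2)^{1/2}
\le\big(1+O(\gamma+\eta\Lambda+\Lambda^2\sqrt\eta)\big)c_{ij}
=(1+O(\gamma))c_{ij}.
$$

To prove (iii), let $|J|$ be the length of $J$ and first let $j$ lie to the
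right of $J$. Then $\ell$ and $\bar b$ do not depend on $i\in J$, and
$\ell\ge|J|$. We have $a=h|J|+a_i$, where $a_i$ is the distance from $i$ to the
last integer of $J$, and the integer $h\ge0$ depends only on $j$. Divide the rows
of $J$ into classes according to the value of $\max\{\fl(a_i),\eta^2|J|\}$. There
are $O(\gamma^{-1}\log(1/\eta))$ classes, and they do not depend on $j$.

For a fixed $j$ the number $\bar a$ is constant on each class. This is clear if
$h=0$. If $h\ge1$, then $\fl(a)$ depends only on those binary digits of $a_i$
that have weight at least $\gamma|J|$. These digits are retained in $\fl(a_i)$,
and they vanish if $\fl(a_i)\le\eta^2|J|$.

Furthermore $p(i,j)=p(i,K)p(K,j)$. By (\ref{eqchat}), the function
$i\mapsto\hat c_{ij}/\sqrt{p(i,j)}$ is therefore a nonnegative combination of the
indicators of the classes and of their products with $p(i,K)^{-1/2}$. Add the
analogous functions for the columns to the left of $J$, and normalize each
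function to have maximum $1$. This gives (\ref{eqsep}) with nonnegative terms.
Evaluate it at a row where $\phi_t=1$ and apply (ii) to obtain
$\theta_t(j)\le26\Lambda$. The construction is symmetric in rows and columns.
\end{proof}

\section{Compression of the residual}\label{scomp}

For a vertex $J$, let $X_{J,J^c}$ be the submatrix of $X$ formed by the rows in
$J$ and the columns outside $J$. Define $X_{J^c,J}$ and $X_{J,J'}$ similarly.
The {\em block rank} of $X$ is the maximal rank of the matrices $X_{J,J^c}$ and
$X_{J^c,J}$ over all $J$. By (\ref{eqsep}), the matrix $\hat c\circ Y$ has block
rank at most $\omega\rank Y$.

A general matrix $R$ is not close to any matrix of small block rank. However,
such a matrix can reproduce the inner products of $R$ that we need.

\begin{theorem}\label{thcomp}
Given an $m\times n$ matrix $R$ and an integer $k\ge1$, one can compute in
$N^2(kL)^{O(1)}$ operations a matrix $R'$ of block rank at most $k$ such that
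$\|R'\|_F\le\|R\|_F$ and
\begin{equation}\label{eqcomp}
|\langle R-R',X\rangle|\le2\sqrt{h/k}\,\|R\|_F\|X\|_F
\end{equation}
for all $h$ and all matrices $X$ of block rank at most $h$. Within the same cost
one obtains matrices $H_J$ and $H_J'$, each with at most $k$ orthonormal
columns, whose ranges contain those of $R'_{J,J^c}$ and $(R'_{J^c,J})^*$,
respectively.
\end{theorem}

\begin{proof}
Going up the tree, we define for every vertex $J$ other than the root a matrix
$C_J$. It has at most $k$ rows and has one column for each row index in $J$. At a
leaf that holds a row, $C_J=(1)$. At other leaves $C_J$ is empty.

Let $J$ have children $J_1$ and $J_2$, and write $C=\diag(C_{J_1},C_{J_2})$. Let
$\Omega$ be the square matrix of left singular vectors of $CR_{J,J^c}$. Let
$\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, padded with zeros, and
write $\tau_J=\sigma_{k+1}$. Put $\mu_t=\tau_J/\sigma_t$ if $\sigma_t>\tau_J$ and
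$\mu_t=1$ otherwise. Define
$$
E_J=\diag(\mu_t)\,\Omega^*C,\qquad
C_J=\diag\big((1-\mu_t^2)^{1/2}\big)\,\Omega^*C,
$$
and delete the rows of $C_J$ with $\mu_t=1$. Then $C^*C=C_J^*C_J+E_J^*E_J$. The
matrix $E_JR_{J,J^c}$ has the singular values $\min\{\sigma_t,\tau_J\}$, so
\begin{equation}\label{eqflat}
\|E_JR_{J,J^c}\|\le\tau_J,\qquad \|E_JR_{J,J^c}\|_F^2\ge k\tau_J^2 .
\end{equation}
By induction,
\begin{equation}\label{eqtele}
I=C_J^*C_J+\sum_{K\subseteq J}E_K^*E_K,
\end{equation}
where $K$ ranges over the internal vertices and $E_K$ is padded with zero
columns.

Every entry of $R$ lies in exactly one block $R_{J,J'}$ where $J$ and $J'$ are
siblings. Define $R^{(1)}_{J,J'}=C_J^*C_JR_{J,J'}$. Then
$\|R^{(1)}\|_F\le\|R\|_F$. The complement of a vertex $K$ is the disjoint union
of the siblings of the vertices $J\supseteq K$. So (\ref{eqtele}) implies for
every $X$ that
\begin{gather*}
\langle R-R^{(1)},X\rangle=\sum_K\langle E_KR_{K,K^c},E_KX_{K,K^c}\rangle,\\
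\sum_K\|E_KX_{K,K^c}\|_F^2\le\|X\|_F^2 .
\end{gather*}
The last inequality for $X=R$ and (\ref{eqflat}) give
$\sum_K\tau_K^2\le\|R\|_F^2/k$. If $X$ has block rank at most $h$, then
$E_KX_{K,K^c}$ has rank at most $h$. Hence
$$
|\langle R-R^{(1)},X\rangle|\le\sum_K\tau_K\sqrt h\,\|E_KX_{K,K^c}\|_F
\le\sqrt{h/k}\,\|R\|_F\|X\|_F .
$$
For $K\subseteq J$, the columns of $C_J$ that belong to $K$ form a left multiple
of $C_K$. Thus the range of $R^{(1)}_{K,K^c}$ lies in the range of $C_K^*$. Let
$H_K$ be an orthonormal basis of the latter.

Apply the same construction to $(R^{(1)})^*$ and transpose back. This gives $R'$
and $H_K'$ and at most doubles the error bound. It multiplies each sibling block
of $R^{(1)}$ from the right, and so it preserves the range inclusions just
proved.

There are at most $N(L+1)$ occupied vertices. At each of them the matrix
$CR_{J,J^c}$ has at most $2k$ rows and is obtained by deleting columns from the
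products computed at the children. This gives the cost bound.
\end{proof}

\section{Dynamic programming over equivalence classes of generators}\label{sdp}

Write $k=2r\omega/\gamma^2$. Fix a matrix $Y_0$ of rank at most $r$, given by
its factors. Also fix a matrix $R'$ with $\|R'\|_F\le2$ and with bases $H_J$ and
$H_J'$ as in Theorem \ref{thcomp}. In this section we minimize
\begin{equation}\label{eqF}
F(Y)=\|R'-\hat c\circ(Y-Y_0)\|_F^2,\qquad\rank Y\le r,
\end{equation}
within the additive error $\gamma$. We use the parameters
\begin{gather*}
\rho_0^2=150\Lambda(2L+1)\eta^{-2},\qquad
\rho_q^2=2^{-q}\rho_0^2\quad(q=0,1,\dots,\lfloor\log N\rfloor),\\
\zeta=\frac{\gamma}{8L+400(26\Lambda)^2r\omega\rho_0^2L^2},\qquad
\lambda_0=\log(rL/\gamma).
\end{gather*}
Note that $\log(1/\zeta)=O(\lambda_0)$ and $\omega=O(\lambda_0/\gamma)$.

\subsection{Partial solutions and their signatures}\label{ssig}

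A {\em partial solution} $(U_J,V_J)$ on a vertex $J$ specifies those rows of the
factors in $Y=UV^*$ whose indices lie in $J$. Its {\em inner cost} is the
contribution to (\ref{eqF}) of the entries with $i,j\in J$. Equivalent partial
solutions have the same inner cost.

For an internal vertex $K$ write
$$
D_K=\diag\big(p(i,K)^{1/2}\big)_{i=1}^m,\qquad
D_K'=\diag\big(p(K,j)^{1/2}\big)_{j=1}^n .
$$
Fix a factorization $D_KY_0D_K'=P_0Q_0^*$ with $P_0^*P_0=Q_0^*Q_0$. The
{\em $(K,q)$-coordinates} of $(U,V)$ are the matrices (\ref{eqchart}) for
$P=D_KU$, $Q=D_K'V$ and $\rho=\rho_q$.

Let $J$ be a child of $K$. A partial solution on $J$ determines the blocks $S_J$
and $T_J$ formed by the rows of these coordinates with indices in $J$. Call it
{\em $q$-admissible} if $\|S_J\|_F^2\le50r$ and $\|T_J\|_F^2\le50r$. With the
functions of Theorem \ref{thweights}(iii), form the matrices
\begin{align*}
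\Xi&=\big(H_J~|~\diag(\phi_1)S_J~|~\dots~|~\diag(\phi_\omega)S_J\big),\\
\Xi'&=\big(H_J'~|~\diag(\phi_1')T_J~|~\dots~|~\diag(\phi_\omega')T_J\big).
\end{align*}
Round the real and imaginary parts of all entries of $\Xi^*\Xi$ and
$\Xi'^*\Xi'$ down to multiples of $\zeta/(2k+4r\omega)$. The result is the
{\em $q$-signature} of the $q$-admissible partial solution.

If two partial solutions have the same $q$-signature, then their Gram matrices
differ by at most $\zeta$ in the spectral norm. The entries of these matrices
have absolute values at most $50r$. Only
$O(kr\omega)=O(r^2\gamma^{-4}\lambda_0^2)$ of them depend on the partial
solution. So the $q$-signatures on $J$ lie in an explicit grid of size at most
\begin{equation}\label{eqcount}
\mathcal N=\exp\big(O(r^2\gamma^{-4}\lambda_0^3)\big).
\end{equation}

\begin{lemma}\label{leexch}
Let $J$ be a child of $K$, and let the $(K,q)$-coordinates of $(U,V)$ satisfy
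$\|S\|_F^2\le100r$ and $\|T\|_F^2\le100r$. Suppose the restriction of $(U,V)$ to
$J$ is $q$-admissible. Replace it by a $q$-admissible partial solution with the
same $q$-signature and with no greater inner cost. Then $F(UV^*)$ increases by at
most
$$
\zeta\big(\|R'_{J,J^c}\|_F^2+\|R'_{J^c,J}\|_F^2
+200(26\Lambda)^2r\omega\rho_q^2\big).
$$
\end{lemma}

\begin{proof}
The entries with $i,j\notin J$ do not change, and the total contribution of the
entries with $i,j\in J$ does not grow. Take a column $j\notin J$, and let $T_j$
be the $j$th row of $T$. By (\ref{eqst}) and (\ref{eqsep}), the part in $J$ of
the $j$th column of $R'-\hat c\circ(UV^*-Y_0)$ equals
$$
R'_{J,j}-\rho_q\sum_t\theta_t(j)\diag(\phi_t)S_JT_j^*=\Xi\,{\bf z}_j .
$$
Here the vector ${\bf z}_j$ consists of the blocks $H_J^*R'_{J,j}$ and
$-\rho_q\theta_t(j)T_j^*$ for $t=1,\dots,\omega$. The replacement does not change
${\bf z}_j$, and so it changes $\|\Xi{\bf z}_j\|^2$ by at most
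$\zeta\|{\bf z}_j\|^2$. Furthermore
$$
\sum_{j\notin J}\|{\bf z}_j\|^2
\le\|R'_{J,J^c}\|_F^2+(26\Lambda)^2\omega\rho_q^2\cdot100r .
$$
The rows $i\notin J$ are treated in the same way by using $\Xi'$.
\end{proof}

\subsection{The algorithm and its analysis}\label{salg}

\begin{algorithm}\label{algdp} {\bf Minimization of the function $F$.}
\begin{description}
\item[{\sc Input:}] The tree, the weights $\hat c$, the factors of $Y_0$, the
matrix $R'$, and the bases $H_J$ and $H_J'$.
\item[{\sc Output:}] A pair $(U,V)$ of matrices with $r$ columns.
\item[{\sc Initialization:}] For every occupied leaf $J$, let the list
$\mathcal C_J$ consist of two partial solutions, given by the row vectors
$(0,0,\dots,0)$ and $(1,0,\dots,0)$. The list of an unoccupied vertex consists of
the empty partial solution.
\item[{\sc Computations:}] Perform Stages 1 and 2 for the occupied internal
vertices $K$ in the order of decreasing depth, and then perform Stage 3.
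\begin{enumerate}
\item For each child $J$ of $K$, each $q$, and each possible $q$-signature, find
the members of $\mathcal C_J$ that are equivalent to a $q$-admissible partial
solution with this signature. If there are any, select one of least inner cost.
Store one such equivalent partial solution in the table $\mathcal T_{J,q}$.
\item Let $J_1$ and $J_2$ be the children of $K$. Let $\mathcal C_K$ consist of
all unions of a member of $\mathcal T_{J_1,q}$ with a member of
$\mathcal T_{J_2,q}$, over all $q$.
\item Output a member of the list of the root that has the least inner cost. If
this list is empty, output the factors of $Y_0$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{thdp}
Algorithm \ref{algdp} uses $N^2\exp(O(r^2\gamma^{-4}\lambda_0^3))$ operations.
Its output satisfies $F(UV^*)\le\min_{\rank Y\le r}F(Y)+\gamma$.
\end{theorem}

\begin{proof}
{\em Cost.} Every table has at most $\mathcal N$ members and every list has at
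most $L\mathcal N^2$. At Stage 1, for a given $(U_J,V_J)$, we seek $r\times r$
matrices $G$ and $G'$ such that $GG'^*=I$ and $(U_JG,V_JG')$ is $q$-admissible
with a given signature. These are $O(kr\omega)$ equations and inequalities of
degree at most $2$ in $O(r^2)$ real unknowns. By Fact \ref{faalg} we solve them
in $\exp(O(r^2\lambda_0))$ operations.

Let $n_J$ be the number of indices in $J$. Forming this system and evaluating
the inner cost take $n_J^2k^{O(1)}$ operations, and $\sum_Jn_J^2\le N^2$ at each
depth. The matrices $D_K$, $D_K'$, $P_0$, $Q_0$ and $\Gamma$ take $N(rL)^{O(1)}$
operations at each of the at most $NL$ occupied internal vertices. Now the cost
bound follows from (\ref{eqcount}).

{\em Accuracy.} Start with a pair $(U,V)$ for which $Y=UV^*$ minimizes $F$. Then
$F(Y)\le F(Y_0)\le4$. We transform this pair step by step into a member of the
list of the root. Say that it {\em fits} a vertex $J$ if its restriction to $J$
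is equivalent to a member of $\mathcal C_J$. Every pair fits all leaves. Passing
to an equivalent pair does not change the set of vertices that it fits.

Suppose the pair fits all vertices of depth $h+1$. We treat the occupied vertices
of depth $h$ one at a time. Suppose $t$ of them are still untreated and the
current matrix $Y$ satisfies $F(Y)\le5$. Then
$\|\hat c\circ(Y-Y_0)\|_F\le2+\sqrt5<5$. By Lemma \ref{letree}(b) and Theorem
\ref{thweights}(ii),
$$
\sum_{K\ {\rm of\ depth}\ h}\|D_K(Y-Y_0)D_K'\|_F^2
\le6\Lambda(2L+1)\eta^{-2}\|\hat c\circ(Y-Y_0)\|_F^2\le\rho_0^2 .
$$
So some untreated vertex $K$ satisfies $\|D_K(Y-Y_0)D_K'\|_F\le\rho_q$ for
$q=\lfloor\log t\rfloor$. We treat this vertex next.

By Lemma \ref{lechart} we can pass to an equivalent pair whose
$(K,q)$-coordinates satisfy $\|S\|_F^2\le50r$ and $\|T\|_F^2\le50r$. Its
restrictions to the children $J_1$ and $J_2$ of $K$ are $q$-admissible and are
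equivalent to members of $\mathcal C_{J_1}$ and $\mathcal C_{J_2}$. Hence the
tables $\mathcal T_{J_1,q}$ and $\mathcal T_{J_2,q}$ contain partial solutions
with the same signatures and with no greater inner costs.

Substitute these partial solutions, one after the other. After the first
substitution the squared norms of $S$ and $T$ are at most $100r$, so Lemma
\ref{leexch} applies both times. The new pair fits $K$. Outside $K$ it has only
been replaced by an equivalent pair. Thus it still fits the vertices of depth $h$
treated earlier and the children of the untreated ones.

We now sum the bounds of Lemma \ref{leexch} at one depth. The terms with $R'$
contribute at most $2\zeta\|R'\|_F^2\le8\zeta$. The values of $\rho_q^2$ that we
have used sum to at most
$\rho_0^2\sum_{t=1}^N2^{-\lfloor\log t\rfloor}\le\rho_0^2L$, and each occurs for
two children. Over all $L$ depths the increase of $F$ is therefore at most
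$$
\zeta L\big(8+400(26\Lambda)^2r\omega\rho_0^2L\big)=\gamma .
$$
By induction on the steps, this also justifies the assumption $F(Y)\le5$. At the
end the pair fits the root, where the inner cost is $F$.
\end{proof}

\section{Proof of the main theorem}\label{sproof}

The additive error in Theorem \ref{thdp} is measured against the residual of the
current approximation. Iteration turns it into a relative error.

\begin{algorithm}\label{alground} {\bf One round of improvement.}
\begin{description}
\item[{\sc Input:}] Real nodes, a matrix $M$, the parameter $\gamma$, and the
factors of a matrix $Y_0$ of rank at most $r$ with $\err(Y_0)>0$.
\item[{\sc Output:}] The factors of a matrix $Y_1$ of rank at most $r$ with
$\err(Y_1)\le\err(Y_0)$.
\item[{\sc Computations:}] $~$
\begin{enumerate}
\item Sample $\alpha$ and $\beta$ and compute the weights $\hat c$. Scale $M$
and $Y_0$ so that $\err(Y_0)=1$. The scaling is undone in the output.
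\item Compute $R=\hat c\circ(M-Y_0)$. If $\|R\|_F>2$, output $Y_0$ and stop.
\item Compute the matrix $R'$ of Theorem \ref{thcomp} for $k=2r\omega/\gamma^2$.
\item Compute $Y=UV^*$ by Algorithm \ref{algdp}. Output whichever of $Y$ and
$Y_0$ has the smaller value of $\err$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{lemma}\label{leround}
There is an absolute constant $C_1$ such that, with probability at least $1/2$,
$$
\err(Y_1)^2\le\opt^2+C_1\gamma\err(Y_0)^2 .
$$
\end{lemma}

\begin{proof}
Let $\err(Y_0)=1$ and let $Y_*$ be an optimal matrix, so that
$\err(Y_*)=\opt\le1$. For a fixed matrix $E$, Theorem \ref{thweights}(i) shows
that the random variable
$\|\hat c\circ E\|_F^2-(1-C_0\gamma)\|c\circ E\|_F^2$ is nonnegative and has mean
at most $2C_0\gamma\|c\circ E\|_F^2$. Apply Markov's inequality for $E=M-Y_0$ and
$E=M-Y_*$. With probability at least $1/2$ we obtain both bounds
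$$
\|R\|_F^2\le1+7C_0\gamma,\qquad
\|\hat c\circ(M-Y_*)\|_F^2\le(1+7C_0\gamma)\opt^2 .
$$
Assume that they hold. Both norms are then at most $2$. So the algorithm passes
Stage 2, and $\|\hat c\circ(Y_*-Y_0)\|_F\le4$.

By Theorem \ref{thdp}, we have $F(Y)\le F(Y_*)+\gamma$ and
$F(Y)\le F(Y_0)+\gamma\le5$. The latter bound gives
$\|\hat c\circ(Y-Y_0)\|_F\le5$. Thus $X=\hat c\circ(Y-Y_*)$ has Frobenius norm at
most $9$, and its block rank is at most $2r\omega=\gamma^2k$. Expand the squares
and apply (\ref{eqcomp}) to obtain
\begin{align*}
\|\hat c\circ(M-Y)\|_F^2-\|\hat c\circ(M-Y_*)\|_F^2
&=F(Y)-F(Y_*)-2\,{\rm Re}\langle R-R',X\rangle\\
&\le\gamma+72\gamma .
\end{align*}
Hence $(1-C_0\gamma)\err(Y)^2\le(1+7C_0\gamma)\opt^2+73\gamma$. The lemma follows
because $\opt\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
Reduce the problem to real nodes as in Section \ref{sred}. Choose $\gamma$ of
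order $\epsilon$ such that $C_1\gamma\le\epsilon/4$. Then
$\lambda_0=O(\lambda)$. Since $\opt\ge\sigma_{r+1}(M)\min_{i,j}c_{ij}$, Fact
\ref{faqr} supplies an initial matrix with error at most $2^rN\kappa\opt$. If
this error is $0$, we are done.

Otherwise repeat Algorithm \ref{alground} with independent random choices. The
error never grows. Whatever happened before, a round achieves the bound of Lemma
\ref{leround} with probability at least $1/2$. After $t$ such rounds the squared
error is at most
$$
\Big(\frac1{1-\epsilon/4}+4^{-t}(2^rN\kappa)^2\Big)\opt^2 .
$$
This is at most $(1+\epsilon)\opt^2$ for some $t=O(r+\log(N\kappa/\epsilon))$. By
the binomial tail bound, $O(t+\log N)$ rounds include $t$ successful ones with
probability at least $1-1/N$.

By Theorems \ref{thcomp} and \ref{thdp}, all rounds together use
$N^2\exp(O(r^2\epsilon^{-4}\lambda^3))$ operations. For real data every step can
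be performed over $\mathbb R$.
\end{proof}

\begin{remark}\label{rereal}
For a real input and Toeplitz-like or Hankel-like structure, the output $X$ can
be complex. Its real part has no greater error, but we can only guarantee that it
has displacement rank at most $2r$.
\end{remark}

\section{Conclusions}\label{sconcl}

Low-rank approximation of the displacement can lose a factor proportional to the
condition number of the displacement operator. We have shown that the loss can be
reduced to $1+\epsilon$ in the Frobenius norm, at the same displacement rank, for
normal operator matrices with disjoint spectra on a common line or circle. For
fixed $r$ and $\epsilon$ and the three classical structures of Section
\ref{sprob}, the number of exact operations is almost linear in the input size.

Our method leaves several questions open. It gives no such guarantee in the
spectral norm, and it does not produce real approximations of displacement rank
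$r$ for real orthogonal $A$ and $B$ (see Remark \ref{rereal}). Its cost grows
exponentially in $r$ and $1/\epsilon$. Finally, it reads every entry of the
input, whereas the recipe of \cite{PQ12} needs only $O(r)$ products with vectors.
It would be interesting to know how close to $\opt_r(W)$ one can come with so few
products.

\bigskip
\noindent{\bf {\LARGE Appendix}}
\appendix

\section{Truncation of the displacement can lose a factor of order $n$}
\label{strunc}

\begin{theorem}\label{thtrunc}
Let $A=Z_1$, $B=Z_{-1}$ and $1\le r\le n-2$. There is a complex $n\times n$
matrix $W$ with $0<\opt_r(W)\le2$ for which truncation of the SVD of $\nabla(W)$
to rank $r$ yields a matrix $X$ with $\|W-X\|_F\ge n/\pi$.
\end{theorem}

\begin{proof}
The nodes are $x_i=\xi^{2i}$ and $y_j=\xi^{2j+1}$, where
$\xi=\exp(\pi\sqrt{-1}/n)$ and the indices are taken modulo $n$. We have
$|x_0-y_0|\le\pi/n$, whereas $|x_i-y_j|\ge1$ for $j=i+\lfloor n/2\rfloor$. Choose
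$r$ pairs of the latter kind with $i\ne0$ and $j\ne0$.

In the eigenbases, let $M=\nabla(W)$ have the entry $2$ at these pairs, the entry
$1$ at $(0,0)$, and zeros elsewhere. Its nonzero entries lie in distinct rows and
columns, so its rank is $r+1$. Truncation deletes the entry $1$, at the cost
$1/|x_0-y_0|\ge n/\pi$. Deleting one of the entries $2$ instead also gives rank
$r$, at a cost of at most $2$.
\end{proof}

\begin{thebibliography}{KKM79}

\bibitem[A98]{A98}
S. Arora, Polynomial Time Approximation Schemes for Euclidean Traveling Salesman
and Other Geometric Problems, {\em J. ACM}, {\bf 45}, 753--782, 1998.

\bibitem[ACD26]{ACD26}
N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, D. Persson,
Quasi-optimal Hierarchically Semi-separable Matrix Approximation,
{\em SIAM J. Matrix Anal. Appl.}, {\bf 47}, 2026. arXiv:2505.16937.

\bibitem[B96]{B96}
Y. Bartal, Probabilistic Approximation of Metric Spaces and Its Algorithmic
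Applications, {\em Proc. FOCS}, 184--193, 1996.

\bibitem[BM01]{BM01}
D. A. Bini, B. Meini, Approximate Displacement Rank and Applications, in
{\em Structured Matrices in Mathematics, Computer Science, and Engineering II},
215--232, Amer. Math. Soc., 2001.

\bibitem[BPR06]{BPR06}
S. Basu, R. Pollack, M.-F. Roy, {\em Algorithms in Real Algebraic Geometry},
second edition, Springer, 2006.

\bibitem[BRW21]{BRW21}
A. Bhaskara, A. K. Ruwanpathirana, M. Wijewardena, Additive Error Guarantees for
Weighted Low Rank Approximation, {\em Proc. ICML}, 2021.

\bibitem[CDH25]{CDH25}
T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, D. Persson,
Near-optimal Hierarchical Matrix Approximation from Matrix-vector Products,
{\em Proc. SODA}, 2656--2692, 2025.

\bibitem[GE96]{GE96}
M. Gu, S. C. Eisenstat, Efficient Algorithms for Computing a Strong
Rank-revealing QR Factorization, {\em SIAM J. Sci. Comput.}, {\bf 17}, 848--869,
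1996.

\bibitem[GG11]{GG11}
N. Gillis, F. Glineur, Low-rank Matrix Approximation with Weights or Missing Data
Is NP-hard, {\em SIAM J. Matrix Anal. Appl.}, {\bf 32}, 1149--1165, 2011.

\bibitem[GJZ17]{GJZ17}
R. Ge, C. Jin, Y. Zheng, No Spurious Local Minima in Nonconvex Low Rank Problems:
A Unified Geometric Analysis, {\em Proc. ICML}, 2017.

\bibitem[GKO95]{GKO95}
I. Gohberg, T. Kailath, V. Olshevsky, Fast Gaussian Elimination with Partial
Pivoting for Matrices with Displacement Structure, {\em Math. Comp.}, {\bf 64},
1557--1576, 1995.

\bibitem[KKM79]{KKM79}
T. Kailath, S. Y. Kung, M. Morf, Displacement Ranks of Matrices and Linear
Equations, {\em J. Math. Anal. Appl.}, {\bf 68}, 395--407, 1979.

\bibitem[L13]{L13}
E. Liberty, Simple and Deterministic Matrix Sketching, {\em Proc. KDD},
581--588, 2013.

\bibitem[P93]{P93}
V. Y. Pan, Decreasing the Displacement Rank of a Matrix,
{\em SIAM J. Matrix Anal. Appl.}, {\bf 14}, 118--121, 1993.

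\bibitem[P01]{P01}
V. Y. Pan, {\em Structured Matrices and Polynomials: Unified Superfast
Algorithms}, Birkh\"auser/Springer, 2001.

\bibitem[PQ12]{PQ12}
V. Y. Pan, G. Qian, More on the Power of Randomized Matrix Multiplication,
arXiv:1212.4560, 2012.

\bibitem[RSW16]{RSW16}
I. Razenshteyn, Z. Song, D. P. Woodruff, Weighted Low Rank Approximations with
Provable Guarantees, {\em Proc. STOC}, 250--263, 2016.

\bibitem[TBS16]{TBS16}
S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht, Low-rank Solutions
of Linear Matrix Equations via Procrustes Flow, {\em Proc. ICML}, 2016.

\bibitem[TGD18]{TGD18}
A. T. Thomas, A. Gu, T. Dao, A. Rudra, C. R\'e, Learning Compressed Transforms
with Low Displacement Rank, {\em Proc. NeurIPS}, 2018. arXiv:1810.02309.

\bibitem[WY24]{WY24}
D. P. Woodruff, T. Yasuda, Reweighted Solutions for Weighted Low Rank
Approximation, arXiv:2406.02431, 2024.

\end{thebibliography}
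\end{document}
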